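# Uniform Convergence of Weighted Sums of Single-Index Residuals: A Sharp log\* Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Uniform expansions for kernel regression residuals involve conditional means whose conditioning variable ranges over a class. We ask how much smoothness this uniformity requires. We consider linear single indices, bounded outcomes and weights, and at least two covariates with a positive Lipschitz density on a convex body. The centered sum of weighted population residuals obeys a functional central limit theorem, for all regression functions and weights with modulus of continuity $\omega$, if and only if $\omega(\delta)\sqrt{\log^*(1/\delta)}\to0$. Here $\log^*$ is the inverse of the tower function. Without continuity, even the uniform law of large numbers can fail, because of Kakeya sets. By contrast, the suitably centered sum of *estimated* residuals converges weakly with no smoothness of the regression function or the weight. This last result assumes a smooth kernel, a weight that vanishes near the boundary, and bandwidths with $h\to0$ and $nh^2/\log^2n\to\infty$.

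**Keywords:** Semiparametric residuals; Single-index models; Stochastic equicontinuity; Donsker classes; Kakeya sets; Uniform-in-bandwidth.

**JEL classification:** C13; C14

## 1 Introduction

This paper finds the amount of smoothness that makes sums of weighted single-index residuals converge uniformly in the index. Let $\{Y_i,X_i^\top\}_{i=1}^n$ be an independent and identically distributed (iid) sample with $X_i\in\mathbb R^p$, $p\ge2$. For $\theta$ in the unit sphere $\mathbb S$, let $m(w|\theta):=E[Y|X^\top\theta=w]$, and let $\widehat m(w|\theta)$ be its Nadaraya-Watson estimator with bandwidth $h$. Given a weight $\phi$ and a trimming indicator $\widehat t_{ni}$, Escanciano, Jacho-Chávez and Lewbel (2014, henceforth EJL) give conditions under which

$$\hat\Delta_n(\theta,h):=\frac1{\sqrt n}\sum_{i=1}^n\{Y_i-\widehat m(X_i^\top\theta|\theta)\}\,\widehat t_{ni}\,\phi(X_i)\tag{1}$$

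is uniformly close to

$$\Delta_n(\theta):=\frac1{\sqrt n}\sum_{i=1}^n\{Y_i-m(X_i^\top\theta|\theta)\}\{\phi(X_i)-E[\phi(X_i)|X_i^\top\theta]\}.\tag{2}$$

Linear indices are the simplest of the conditioning variables they allow. EJL then handle an estimated conditioning variable by stochastic equicontinuity. Both steps rely on conditional means being Lipschitz functions of the conditioning variable.

Is any smoothness really needed? The parameter $\theta$ is finite dimensional and conditioning is an average, so one might expect boundedness to suffice. We show that it does not, and that what must be added is extraordinarily little.

Let $\log^*x$ be the number of times $\log_2$ must be applied to $x$ to obtain a value of at most one. Suppose that $Y$ and $\phi$ are bounded and that $X$ has a positive Lipschitz density on a convex body. Our main result is that $\Delta_n-E\Delta_n$ converges weakly, for all $\phi$ and $E[Y|X=\cdot]$ with modulus of continuity $\omega$, if and only if

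$$\omega(\delta)\sqrt{\log^*(1/\delta)}\longrightarrow0\qquad\text{as }\delta\downarrow0.\tag{3}$$

The same condition determines when the single-index regressions $x\mapsto m(x^\top\theta|\theta)$ must form a Donsker class. Behind this are matching finite-sample bounds. For example, the worst-case uniform deviation of these regressions, over $[0,1]$-valued regression functions with Lipschitz constant $L$, has exact order $n^{-1/2}+\min\{1,n^{-1}\log^*L\}$.

We also show, under mild conditions on the kernel, the bandwidth and the support of $\phi$, that the feasible process (1) needs no smoothness of $\phi$ or $E[Y|X=\cdot]$ once it is centered. Hence (3) is also the exact condition for the uniform expansion, up to smoothing bias. When the expansion fails, it is the population process (2) that misbehaves.

The usual sufficient conditions are much stronger than (3). Hölder or Lipschitz conditions on the conditional means appear in Song (2008, 2014), Ichimura and Lee (2010), and Mammen, Rothe and Schienle (2012, 2016). Those papers cover many designs and conditioning variables that we do not. Song (2012) studies the smoothness in $\theta$ of population functionals of $m(\cdot|\theta)$, and Escanciano and Pérez-Izquierdo (2026) avoid Donsker conditions by cross-fitting. In our setting, applying the bracketing theorem of Ossiander (1987) to a grid of directions reaches moduli $\{\log(1/\delta)\}^{-\beta}$ with $\beta>1/2$. Condition (3) admits any negative power of any fixed iterate of the logarithm. We know of no earlier necessary condition.

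Our methods draw on harmonic analysis. The lower bound iterates a Besicovitch-Nikodym construction, in an explicit form that follows Sawyer (1987), Keich (1999) and Wolff (1999). The upper bound uses the near orthogonality of directional averages in frequency. This underlies the logarithmic bounds for directional maximal operators of Córdoba (1977), Katz (1999) and, for hyperplanes, Di Plinio and Parissis (2021). Those bounds let each point choose its own direction. Here one direction must serve the whole sample, and this turns $\log$ into $\log^*$. The function $\log^*$ has appeared in a projection problem before, as a non-sharp bound in Peres and Solomyak (2002). That smoothing can restore weak convergence over non-Donsker classes was shown for smoothed empirical measures by Giné and Nickl (2008) and Radulović and Wegkamp (2009).

Section 2 states the threshold for the population process, and Section 3 treats estimated residuals. Section 4 concludes. The proofs for Sections 2 and 3 are in Appendices A and B, respectively.

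## 2 A Sharp Threshold

We maintain the following condition.

**Assumption 1** *The observations are iid copies of $(Y,X^\top)$, with $Y\in[0,1]$ and $X\in\mathbb R^p$, $p\ge2$. The density $f_X$ of $X$ vanishes outside a compact convex set $\mathcal X$ with non-empty interior, and is positive and Lipschitz on $\mathcal X$. The weight $\phi:\mathcal X\to[0,1]$ is Borel.*

Let $\mu(x):=E[Y|X=x]$. For bounded Borel functions $\nu$ and $u$ on $\mathcal X$, extended by zero, define

$$R_\theta\nu(x):=\int_{\theta^\perp}\nu(x+y)\,dy,\qquad \Pi_\theta u(x):=\frac{R_\theta(uf_X)(x)}{R_\theta f_X(x)},$$

the latter for $x$ in the interior of $\mathcal X$. Then $\Pi_\theta u(X)=E[u(X)|X^\top\theta]$, and in particular $\Pi_\theta\mu(x)=m(x^\top\theta|\theta)$. Let $\mathbb P_n$ be the empirical measure and $\mathbb G_n:=\sqrt n(\mathbb P_n-P)$. We have

$$\Delta_n(\theta)-E\Delta_n(\theta)=\mathbb G_n\psi_\theta,\qquad \psi_\theta(y,x):=\{y-\Pi_\theta\mu(x)\}\{\phi(x)-\Pi_\theta\phi(x)\}.$$

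Weak convergence is in $\ell^\infty(\mathbb S)$ and to a tight limit, as in van der Vaart and Wellner (1996). Expectations and probabilities are outer ones where necessary. In this section and in Appendix A, the positive constants $c$ and $C$ depend only on the law of $X$ unless otherwise indicated, and $n\ge2$.

A *modulus* is a non-decreasing function $\omega:(0,\infty)\to(0,1]$ such that $\omega(\delta)/\delta$ is non-increasing. Let $\mathcal C_\omega$ be the set of Borel functions $u:\mathcal X\to[0,1]$ with $|u(x)-u(x')|\le\omega(|x-x'|)$ for $x\ne x'$. We allow $\omega\equiv1$, which imposes no smoothness.

Define the tower function by $\mathrm{tw}(0):=1$ and $\mathrm{tw}(k+1):=2^{\mathrm{tw}(k)}$, so that $\log^*x=\min\{k:\mathrm{tw}(k)\ge x\}$. Our bounds depend on the modulus through

$$\omega_k:=\omega(1/\mathrm{tw}(k)),\qquad\Omega_n:=\sum_{k=1}^n\omega_k.$$

By monotonicity, (3) is equivalent to $\omega_k=o(k^{-1/2})$, and hence to $\Omega_n=o(\sqrt n)$.

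To see why $\Omega_n$ appears, take $p=2$ and suppose that we may choose $\theta$ after seeing the data. There are sets of very small area that contain a long piece of some line through every point of a square. If $\phi$ has a thin ridge on such a set, a slight turn of $\theta$ raises $\Pi_\theta\phi(X_1)$ and leaves the other observations almost unaffected.

To raise $\Pi_\theta\phi(X_2)$ as well, we must turn $\theta$ by so little that the first gain is kept. This calls for a finer set for each possible outcome of the first turn. The area of these sets decreases only logarithmically with their width, so each further observation costs a further exponential in scale. The gain at the $k$-th observation is therefore about $\omega_k$. The first theorem says that no strategy does substantially better, and the second says that this one works.

**Theorem 2.1** *Let Assumption 1 hold and let $\mu,\phi\in\mathcal C_\omega$. Then*

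$$E\sup_{\theta\in\mathbb S}|\Delta_n(\theta)-E\Delta_n(\theta)|\le C\Big(1+\frac{\Omega_n}{\sqrt n}\Big).$$

*If (3) holds, then $\Delta_n-E\Delta_n$ converges weakly to a centered Gaussian process $\Delta_\infty$ with continuous paths and covariance $\mathrm{Cov}(\psi_\theta,\psi_{\theta'})$. Both conclusions also hold for the process $\theta\mapsto\mathbb G_n\Pi_\theta\mu$, with its own covariance.*

**Theorem 2.2** *Let $X$ be as in Assumption 1, and let $Y$ be Bernoulli$(1/2)$ and independent of $X$. Fix any $\theta_0\in\mathbb S$ and any modulus $\omega$. There are a weight $\phi\in\mathcal C_\omega$, vanishing outside a closed box in the interior of $\mathcal X$, and random directions $\widehat\theta_n$ with $|\widehat\theta_n-\theta_0|\le2^{-n}$, such that for each $n$, with probability at least $1-C/n$, both*

$$\sqrt n\{\Delta_n(\widehat\theta_n)-\Delta_n(\theta_0)\}\qquad\text{and}\qquad\sum_{i=1}^n\{\Pi_{\widehat\theta_n}\phi(X_i)-\Pi_{\theta_0}\phi(X_i)\}$$

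*are at least $c\,\Omega_n-C\log^*n$.*

**Corollary 2.1** *Fix a law of $X$ as in Assumption 1 and a modulus $\omega$. The following are equivalent:*

*(i) condition (3) holds;*

*(ii) $\Delta_n-E\Delta_n$ converges weakly whenever Assumption 1 holds with $\mu,\phi\in\mathcal C_\omega$;*

*(iii) $\{\Pi_\theta u:\theta\in\mathbb S\}$ is a Donsker class for every $u\in\mathcal C_\omega$.*

*Moreover, the classes in (iii) all satisfy the uniform weak law of large numbers if and only if $\omega(0+)=0$.*

**Corollary 2.2** *Let Assumption 1 hold. For $L\ge1$, let $\mathrm{Lip}_L$ be the set of $L$-Lipschitz functions from $\mathcal X$ to $[0,1]$. Then*

$$\sup_{u\in\mathrm{Lip}_L}E\sup_{\theta\in\mathbb S}\Big|\frac1n\sum_{i=1}^n\Pi_\theta u(X_i)-Eu(X)\Big|\ \asymp\ \frac1{\sqrt n}+\min\Big\{1,\frac{\log^*L}{n}\Big\},$$

*where the ratio of the two sides lies between $c$ and $C$ for all $n$ and $L$.*

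For comparison, a union bound over a grid of directions gives the order $\sqrt{\log(nL)/n}$, whereas $\log^*L\le5$ for every $L\le2^{65536}$.

**Remark 2.1** *The weight in Theorem 2.2 does not depend on $n$, and the index restriction $E[Y|X]=E[Y|X^\top\theta]$ holds for every $\theta$. The directions $\widehat\theta_n$ take values in a fixed countable set, so no other choice of versions of the conditional means removes the failure.*

**Remark 2.2** *EJL deduce that $\Pi_\theta\phi$ is Lipschitz in $\theta$ from a smoothness condition on the conditional density of $X$ given the index (Assumption 3 and Lemma A.2 in their January 2012 draft). We do not impose that condition. Theorem 2.2 shows that the Lipschitz property does not follow from a regular design and a bounded, or even continuous, weight.*

## 3 Estimated Residuals

We now return to the feasible process (1). Write $K_h(w):=K(w/h)/h$ and

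$$\widehat f(w|\theta):=\frac1n\sum_{i=1}^nK_h(w-X_i^\top\theta),\qquad\widehat T(w|\theta):=\frac1n\sum_{i=1}^nY_iK_h(w-X_i^\top\theta).$$

As in EJL, $\widehat m:=\widehat T/\widehat f$ and $\widehat t_{ni}:=\mathbb I\{\widehat f(X_i^\top\theta|\theta)\ge\tau_n\}$.

**Assumption 2** *(i) The kernel $K$ is even, infinitely differentiable and supported in $[-1,1]$, and $\int K=1$. (ii) The bandwidth ranges over $[a_n,b_n]$, where $b_n\to0$ and $na_n^2/\log^2n\to\infty$. Also $0<\tau_n\to0$. (iii) The weight $\phi$ vanishes outside a compact convex subset $\mathcal X_0$ of the interior of $\mathcal X$.*

Let $f_h:=E\widehat f$, $T_h:=E\widehat T$ and $m_h:=T_h/f_h$. The smoothing bias is the non-random function

$$B_n(\theta,h):=\sqrt n\,E\big[\{m(X^\top\theta|\theta)-m_h(X^\top\theta|\theta)\}\phi(X)\big].$$

**Theorem 3.1** *Let Assumptions 1 and 2 hold.*

*(i) With no further condition on $\mu$ or $\phi$, the Gaussian process $\Delta_\infty$ has a continuous version. For every data dependent bandwidth with $P(a_n\le\widehat h_n\le b_n)\to1$, the process $\hat\Delta_n(\cdot,\widehat h_n)-B_n(\cdot,\widehat h_n)-E\Delta_n$ converges weakly to $\Delta_\infty$.*

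*(ii) If $\mu,\phi\in\mathcal C_\omega$, then*

$$\sup_{a_n\le h\le b_n}\ \sup_{\theta\in\mathbb S}|\hat\Delta_n(\theta,h)-B_n(\theta,h)-\Delta_n(\theta)|=O_P(\Omega_n/\sqrt n)+o_P(1).$$

*(iii) For the outcome and weight of Theorem 2.2, $B_n\equiv0$ and*

$$\inf_{a_n\le h\le b_n}\ \sup_{\theta\in\mathbb S}|\hat\Delta_n(\theta,h)-\Delta_n(\theta)|\ge c\,\Omega_n/\sqrt n-o_P(1).$$

Under these assumptions, therefore, the uniform expansion $\hat\Delta_n=\Delta_n+B_n+o_P(1)$ holds for all $\mu,\phi\in\mathcal C_\omega$ exactly when (3) holds. In the example with $\omega\equiv1$, the supremum of $|\Delta_n|$ has order $\sqrt n$, while that of $|\hat\Delta_n|$ is $O_P(1)$.

**Remark 3.1** *Smoothness is still needed to make $B_n$ negligible. Suppose that $f_X$ and $\mu$ are such that the density of $X^\top\theta$ and $m(\cdot|\theta)$ have $r$ bounded derivatives within a fixed distance of $\{x^\top\theta:x\in\mathcal X_0\}$, uniformly in $\theta$. If $K$ has order $r$, a Taylor expansion gives $\sup|B_n|=O(\sqrt n\,b_n^r)$, however rough $\phi$ is.*

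## 4 Concluding Remarks

For bounded variables, regular designs and linear single indices, smoothness of the regression function and the weight matters almost only through the bias. Stochastic equicontinuity in the index requires condition (3) for population residuals, and no smoothness for the kernel residuals of Section 3.

We have not treated multiple indices or nonparametrically generated regressors. With several indices the conditional mean averages over flats of higher codimension. The associated maximal operators over $N$ directions then lose a power of $N$ in $L_2$ (Di Plinio and Parissis, 2021, Theorem A), and our upper bound does not carry over. We do not know whether (3) remains sufficient there.

## Appendix A Main Proofs

We begin with five lemmas. Let $d(x):=\min\{1,\mathrm{dist}(x,\partial\mathcal X)\}$. By Assumption 1, for $x$ in the interior of $\mathcal X$ and $\tau>0$,

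$$R_\theta f_X(x)\ge c\,d(x)^{p-1},\qquad P\{d(X)<\tau\}\le C\tau.\tag{A-1}$$

For $\theta,\theta'\in\mathbb S$ there is a planar rotation $O$ with $O\theta=\theta'$ and $\|O-I\|=|\theta-\theta'|$.

**Lemma A.1** *If $u\in\mathcal C_\omega$, $x$ is interior to $\mathcal X$ and $\delta:=|\theta-\theta'|>0$, then*

$$|\Pi_\theta u(x)-\Pi_{\theta'}u(x)|\le C\omega(\delta)+C\delta\,d(x)^{-p}.$$

*For every bounded Borel $u$, the map $\theta\mapsto\Pi_\theta u$ is continuous in $L_2(P)$.*

**Proof of Lemma A.1:** Put $d:=d(x)$. The inequality is trivial unless $\delta\le d$. Let

$$S:=\{y\in\theta^\perp:x+y\in\mathcal X\},\qquad S':=\{y\in\theta^\perp:x+Oy\in\mathcal X\}.$$

The gauge function of $\mathcal X-x$ is $1/d$-Lipschitz. Hence each of the convex sets $S,S'$ lies in the dilation of the other by $1+C\delta/d$, and their symmetric difference has measure at most $C\delta/d$. It follows that

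$$\int_{\theta^\perp}|f_X(x+y)-f_X(x+Oy)|\,dy\le C\delta/d.$$

By (A-1), the corresponding probability densities $q,q'$ on $\theta^\perp$ satisfy $\int|q-q'|\le C\delta d^{-p}$. On $S\cap S'$ we have $|u(x+y)-u(x+Oy)|\le\omega(C\delta)\le C\omega(\delta)$. These two bounds give the inequality.

Continuity in $L_2(P)$ follows for Lipschitz $u$ by dominated convergence. It extends to all $u$ by approximation, since each $\Pi_\theta$ is a contraction. *Q.E.D.*

The next lemma arranges the directions along an interval so that the hyperplane integrals satisfy Kolmogorov's moment condition at its critical exponent. It uses no smoothness of $\mu$ or $\phi$.

**Lemma A.2** *Let $\mathcal B\supset\mathcal X$ be a ball. There is a map $\sigma:\mathbb S\to[0,1)$ such that, for $\nu\in\{f_X,\mu f_X,\phi f_X\}$ and all $\theta,\theta'$,*

$$|\theta-\theta'|^{p-1}+\int_{\mathcal B}|R_\theta\nu-R_{\theta'}\nu|^p\,dx\le C|\sigma(\theta)-\sigma(\theta')|.$$

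*The constant depends only on $\mathcal B$ and the law of $X$.*

**Proof of Lemma A.2:** Put $D:=p-1$. There is a measure preserving map of $[0,1]$ onto $[0,1]^D$ that is Hölder of order $1/D$ (the Peano curve; see Milne, 1980). Compose it with a bi-Lipschitz map of the cube onto a closed hemisphere. The resulting curve $\gamma$ satisfies $|\gamma(s)-\gamma(s')|\le C|s-s'|^{1/D}$, and it sends Lebesgue measure to a measure with bounded density on $\mathbb S$.

Fix $0\le s_0<\dots<s_N\le1$, and put $\theta_k:=\gamma(s_k)$ and $\delta_k:=(s_k-s_{k-1})^{1/D}$. We claim that

$$\sum_{k=1}^N\int_{\mathcal B}|R_{\theta_k}\nu-R_{\theta_{k-1}}\nu|^p\,dx\le C\int|\nu|^p\,dx.\tag{A-2}$$

Let $\chi$ be smooth, radial, compactly supported and equal to one on $\mathcal B-\mathcal B$. On $\mathcal B$, the function $R_\theta\nu$ coincides with

$$A_\theta\nu(x):=\int_{\theta^\perp}\nu(x+y)\chi(y)\,dy.$$

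The operator $A_\theta$ is convolution with a finite measure. Its Fourier multiplier is $a_\theta(\xi)=\kappa(|\xi|\,\mathrm{dist}(\theta,\mathbb R\xi))$ for a fixed Schwartz function $\kappa$.

Let $\beta:\mathbb R^p\to[0,1]$ be smooth, equal to one on $|\xi|\le1$ and zero on $|\xi|\ge2$. Put $\beta_0:=1-\beta$ and $\beta_j(\xi):=\beta(2^{j-1}\xi)-\beta(2^j\xi)$ for $j\ge1$. Let $\nu_{kj}$ result from applying the multiplier $\beta_j(\delta_k\xi)$ to $\nu$. For each $k$ we have $\nu=\sum_{j\ge0}\nu_{kj}$ in $L_p$. Consider the linear operators

$$V_j\nu:=\big((A_{\theta_k}-A_{\theta_{k-1}})\nu_{kj}\big)_{k=1}^N,$$

which map functions on $\mathbb R^p$ to functions on $\{1,\dots,N\}\times\mathbb R^p$.

We first bound $V_j$ in $L_\infty$. We have $\|\nu_{k0}\|_\infty\le C\|\nu\|_\infty$, and $\|\nabla\nu_{kj}\|_\infty\le C2^{-j}\delta_k^{-1}\|\nu\|_\infty$ for $j\ge1$. Rotating one hyperplane onto the other and using $|\theta_k-\theta_{k-1}|\le C\delta_k$ gives

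$$\|V_j\|_{L_\infty\to L_\infty}\le C2^{-j}.$$

For the $L_2$ bound, fix $\xi\ne0$ and put $e(\theta):=\{1+|\xi|\,\mathrm{dist}(\theta,\mathbb R\xi)\}^{-p}$. This function changes by at most a constant factor over distances $C/|\xi|$. Integration in polar coordinates on $\mathbb S$ gives $\int_0^1e(\gamma(s))^2ds\le C|\xi|^{-D}$.

Suppose that $\beta_j(\delta_k\xi)\ne0$. Then $\delta_k\ge\varepsilon:=2^{-j}/|\xi|$, and $\delta_k\le4\varepsilon$ if $j\ge1$. The decay of $\kappa$ when $j=0$, and the mean value theorem when $j\ge1$, give

$$|a_{\theta_k}(\xi)-a_{\theta_{k-1}}(\xi)|\le C2^{-j}\{e(\theta_k)+e(\theta_{k-1})\}.$$

The two subintervals of length $\varepsilon^D$ at the ends of $[s_{k-1},s_k]$ are mapped by $\gamma$ to within $C\varepsilon$ of $\theta_{k-1}$ and $\theta_k$, respectively. Therefore

$$e(\theta_k)^2+e(\theta_{k-1})^2\le C\varepsilon^{-D}\int_{s_{k-1}}^{s_k}e(\gamma(s))^2ds.$$

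Summing over $k$,

$$\sum_k|a_{\theta_k}(\xi)-a_{\theta_{k-1}}(\xi)|^2\beta_j(\delta_k\xi)^2\le C2^{-2j+jD}.$$

By Plancherel's theorem, $\|V_j\|_{L_2\to L_2}\le C2^{-j+jD/2}$. The Riesz-Thorin theorem now gives $\|V_j\|_{L_p\to L_p}\le C2^{-j+jD/p}=C2^{-j/p}$. Summing over $j$ proves (A-2).

Let $F(s)$ be the supremum, over partitions of $[0,s]$, of the left side of (A-2) added over the three functions $\nu$. Then $F(1)\le C$, and for $s<s'$,

$$\int_{\mathcal B}|R_{\gamma(s')}\nu-R_{\gamma(s)}\nu|^p\,dx\le F(s')-F(s).$$

For $\theta$ in the hemisphere, choose $s$ with $\gamma(s)=\theta$ and set $\sigma(\theta):=\{s+F(s)\}/\{4+4F(1)\}$. For the remaining $\theta$, set $\sigma(\theta):=1/2+\sigma(-\theta)$. The required inequality holds within each of these two parts of $\mathbb S$. Across them it holds because its left side is bounded and $|\sigma(\theta)-\sigma(\theta')|\ge1/4$. *Q.E.D.*

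For the rest of this Appendix, fix one such ball and the corresponding $\sigma$. For $u\in\{\mu,\phi\}$,

$$|\Pi_\theta u-\Pi_{\theta'}u|\le\frac{|R_\theta(uf_X)-R_{\theta'}(uf_X)|+|R_\theta f_X-R_{\theta'}f_X|}{R_\theta f_X}.$$

Together with (A-1), this gives, for $0<\tau\le1$,

$$E\big[|\Pi_\theta u(X)-\Pi_{\theta'}u(X)|^p\,\mathbb I\{d(X)\ge\tau\}\big]\le C\tau^{-p^2}|\sigma(\theta)-\sigma(\theta')|.\tag{A-3}$$

Taking $\tau=c\varepsilon^2$ shows that $\{\Pi_\theta u:\theta\in\mathbb S\}$ has $L_2(P)$ covering numbers at most $(C/\varepsilon)^C$ for $\varepsilon\le1$. The same holds for $\{\psi_\theta\}$, because

$$|\psi_\theta-\psi_{\theta'}|\le|\Pi_\theta\mu-\Pi_{\theta'}\mu|+|\Pi_\theta\phi-\Pi_{\theta'}\phi|.\tag{A-4}$$

Such a bound controls an empirical process over polynomially many functions, as the following standard lemma records.

**Lemma A.3** *Let $A\ge1$, and let $\mathcal G$ consist of at most $n^A$ functions, bounded by $A$ and with $L_2(P)$ norms at most $\delta\le1$. Suppose its $L_2(P)$ covering numbers are at most $(A/\varepsilon)^A$ for $\varepsilon\le1$. Then, with $C_A$ depending only on $A$,*

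$$E\max_{g\in\mathcal G}|\mathbb G_ng|\le C_A\big\{\delta\sqrt{\log(2/\delta)}+n^{-1/2}\log^2n\big\}.$$

**Proof of Lemma A.3:** For $N$ functions bounded by $2A$ with norms at most $\varepsilon$, Bernstein's inequality bounds the expected maximum of $|\mathbb G_ng|$ by

$$C_A\big\{\varepsilon\sqrt{\log(1+N)}+n^{-1/2}\log(1+N)\big\};$$

see van der Vaart and Wellner (1996, Lemmas 2.2.9 and 2.2.10). Chain from zero through subsets of $\mathcal G$ that are $\delta2^{-j}$-nets, for $0\le j\le\lceil\log_2n\rceil$, and then to $g$ itself. At level $j$ there are at most $\min\{n^{2A},(2A2^j/\delta)^{2A}\}$ links, of norm at most $3\delta2^{-j}$. There are at most $n^A$ final links, of norm at most $\delta/n$. Adding the bounds proves the lemma. *Q.E.D.*

The next lemma is the core of the upper bound. It shows that, below a polynomially fine grid, each exponential step in scale allows the direction to affect only a bounded number of observations appreciably.

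**Lemma A.4** *There is a non-random map $\pi_n:\mathbb S\to\mathbb S$, taking at most $n^C$ values and satisfying $|\pi_n\theta-\theta|\le n^{-3}$, with the following property. If $u\in\{\mu,\phi\}$ belongs to $\mathcal C_\omega$, then*

$$E\sup_{\theta\in\mathbb S}\sum_{i=1}^n|\Pi_\theta u(X_i)-\Pi_{\pi_n\theta}u(X_i)|\le C(1+\Omega_n).$$

**Proof of Lemma A.4:** By (A-1), the observations with $d(X_i)<1/n$ contribute at most $C$. We may therefore work with $g_\theta(x):=\Pi_\theta u(x)\mathbb I\{d(x)\ge1/n\}$.

Call the non-empty sets $\sigma^{-1}([j2^{-l},(j+1)2^{-l}))$ the cells of level $l$. Choose a point in every cell, and let $\theta^{(l)}$ be the point chosen in the level $l$ cell that contains $\theta$. For a large constant $A$, define

$$l_0:=\lceil A\log_2n\rceil,\qquad\eta_k:=2^{-l_k/(4p)},\qquad l_{k+1}:=\lfloor1/\eta_k\rfloor,\qquad\pi_n\theta:=\theta^{(l_0)}.$$

Take $A$ so large that $2^{l/(4p)}\ge2l$ for all $l\ge A$. Then $l_k$ is increasing, and induction gives $l_k\ge l_0\,\mathrm{tw}(k)$. Consequently

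$$\eta_k\le\mathrm{tw}(k+1)^{-l_0/(4p)}\le2n^{-A/(4p)}/\mathrm{tw}(k+1).$$

By enlarging $A$ we can ensure the following for all $k\ge0$.

(a) $n\le\eta_k^{-1/2}$ and $n\eta_k\le1/\mathrm{tw}(k+1)$.

(b) $E|g_{\theta^{(l)}}-g_{\theta^{(l-1)}}|^p\le\eta_k^{-p}2^{-l}$ for all $\theta$ and $l\ge1$. This follows from (A-3) with $\tau=1/n$.

(c) Cells of level $l_k$ have diameter at most $C\eta_k^4\le\eta_k^3$, by Lemma A.2. For $\theta,\theta'$ in one such cell, Lemma A.1 then gives
$$\|g_\theta-g_{\theta'}\|_\infty\le\epsilon_k:=C\omega_{k+1}+2^{-k}.$$

In particular $|\pi_n\theta-\theta|\le\eta_0^3\le n^{-3}$.

For a cell $I$ of level $l_k$, define the envelope

$$G_I:=\max_{\theta\in I}|g_{\theta^{(l_{k+1})}}-g_{\theta^{(l_k)}}|,$$

which is a maximum of finitely many functions. We bound it by the Rademacher-Menshov device. For $l>l_k$, there are at most $2^{l-l_k}$ distinct differences $g_{\theta^{(l)}}-g_{\theta^{(l-1)}}$ with $\theta\in I$. By (b), the maximum of their absolute values has $L_p(P)$ norm at most $\eta_k^{-1}2^{-l_k/p}=\eta_k^3$. There are at most $1/\eta_k$ levels $l$ with $l_k<l\le l_{k+1}$. Hence $EG_I\le\eta_k^2$, and so $P\{G_I(X)>\eta_k\}\le\eta_k$.

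Let $b:=8p+2$. Consider the event that, for some cell $I$ of level $l_k$, at least $b$ of the values $G_I(X_i)$ exceed $\eta_k$. By independence and (a), its probability is at most

$$2^{l_k}(n\eta_k)^b\le\eta_k^{-4p+b/2}=\eta_k.$$

Since $G_I\le\min\{1,\epsilon_k\}$, it follows that

$$E\max_I\sum_{i=1}^nG_I(X_i)\le b\,\epsilon_k+2n\eta_k.$$

Now telescope from $\theta^{(l_0)}$ to $\theta^{(l_n)}$. By (c), the remaining step from $\theta^{(l_n)}$ to $\theta$ contributes at most $n\epsilon_n\le\sum_{k<n}\epsilon_k$. The expected supremum is thus at most

$$(b+1)\sum_{k<n}\epsilon_k+2\sum_{k\ge0}n\eta_k\le C(1+\Omega_n).$$

*Q.E.D.*

The last lemma is the geometric building block of the lower bound.

**Lemma A.5** *For each integer $J\ge1$ there is a function $v_J:[0,1]\times\mathbb R\to[0,1]$, of period one in its second argument and with Lipschitz constant at most $C2^J$, such that:*

*(i) the set $\{v_J>0\}\cap[0,1]^2$ has area at most $34/J$;*

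*(ii) for each $(t_0,y_0)\in[-2,-1]\times\mathbb R$ there is an integer $0\le j<2^J$ such that $v_J(t,y_0+s(t-t_0))=1$ for all $t\in[0,1]$ and all $s\in[j2^{-J},(j+1)2^{-J}]$.*

**Proof of Lemma A.5:** For $b\in\{0,1\}^J$ let $\ell_b(t):=\sum_{i=1}^Jb_i2^{-i}(t-i/J)$. Define

$$\rho(t,y):=\min_b\mathrm{dist}(y-\ell_b(t),\mathbb Z),\qquad v_J:=\min\{1,(7-2^J\rho)^+\}.$$

Periodicity and the Lipschitz bound are immediate.

For (i), fix $t\in(0,1]$ and let $k:=\lceil tJ\rceil$. The first $k$ terms of $\ell_b(t)$ have at most $2^k$ possible sums. The sum of the others is at most

$$\sum_{i>k}2^{-i}(i-k+1)/J=3\cdot2^{-k}/J$$

in absolute value. Thus $\{y\in[0,1]:v_J(t,y)>0\}$ has length at most $6/J+14\cdot2^{k-J}$. Integrating over $t$ gives (i).

For (ii), let $\lambda_i:=2^{-i}(i/J-t_0)$ for $0\le i\le J$. Then $\lambda_0\ge1$, $\lambda_{i-1}\le2\lambda_i$ and $\lambda_J\le3\cdot2^{-J}$. Start from the fractional part of $-y_0$. For $i=1,\dots,J$, subtract $\lambda_i$ and set $b_i=1$ if the result is non-negative; otherwise subtract nothing and set $b_i=0$. By induction, the remainder after step $i$ lies in $[0,\lambda_i]$. Since $\ell_b(t_0)=-\sum_ib_i\lambda_i$, the number $y_0-\ell_b(t_0)$ is within $3\cdot2^{-J}$ of an integer.

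Write the slope of $\ell_b$ as $j2^{-J}$. For $s$ and $t$ as in (ii),

$$y_0+s(t-t_0)-\ell_b(t)=y_0-\ell_b(t_0)+(s-j2^{-J})(t-t_0)$$

is within $6\cdot2^{-J}$ of an integer, so $v_J=1$ there. *Q.E.D.*

**Proof of Theorem 2.1:** Define the discretized process $\Delta_n^\circ(\theta):=\mathbb G_n\psi_{\pi_n\theta}$. Lemma A.3 gives $E\sup_\theta|\Delta_n^\circ(\theta)|\le C$.

By Lemma A.1 and (A-4), the map $\theta\mapsto\psi_\theta$ is uniformly continuous in $L_2(P)$. The finite dimensional distributions of $\Delta_n^\circ$ therefore converge to those of $\Delta_\infty$. Lemma A.3, applied to $\{\psi_{\pi_n\theta}-\psi_{\pi_n\theta'}:|\theta-\theta'|\le\varepsilon\}$, shows that $\Delta_n^\circ$ is asymptotically uniformly equicontinuous for the Euclidean metric. By Theorems 1.5.4 and 1.5.7 and Addendum 1.5.8 of van der Vaart and Wellner (1996), $\Delta_\infty$ has a continuous version and

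$$\Delta_n^\circ\ \text{converges weakly to}\ \Delta_\infty.\tag{A-5}$$

So far no smoothness of $\mu$ or $\phi$ has been used.

Suppose now that $\mu,\phi\in\mathcal C_\omega$. The bound of Lemma A.4 also applies to $n\sup_\theta E|\Pi_\theta u-\Pi_{\pi_n\theta}u|$, since a supremum of expectations is at most the expected supremum. With (A-4), this gives

$$E\sup_\theta|\Delta_n(\theta)-E\Delta_n(\theta)-\Delta_n^\circ(\theta)|\le C(1+\Omega_n)/\sqrt n.\tag{A-6}$$

Both conclusions follow, because (3) is equivalent to $\Omega_n=o(\sqrt n)$. The argument for $\Pi_\theta\mu$ in place of $\psi_\theta$ is identical. *Q.E.D.*

**Proof of Theorem 2.2:** We construct the weight, choose the direction, and then bound the remaining terms.

*Step 1: The weight.* Choose orthogonal coordinates $x=(t,y,z)$, with $z\in\mathbb R^{p-2}$ absent if $p=2$, so that $\theta_0$ points along the $y$ axis. Choose the origin and a common unit of length so that $[-5,5]^p$ lies in the interior of $\mathcal X$. This changes Lipschitz constants and volumes only by constant factors. For $s\in[0,1]$ let $\theta(s):=(-s,1,0)/\sqrt{1+s^2}$, so that $|\theta(s)-\theta_0|\le s$. Put

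$$Q:=[-2,-1]\times[-1,1]^{p-1},\qquad H:=[1/4,3/4]\times[-1,1]^{p-2}.$$

For $x=(t_0,y_0,z_0)\in Q$ and $(t,z)\in H$, let $x_s(t,z):=(t,\,y_0+s(t-t_0),\,z)$. These points lie in $[1/4,3/4]\times[-4,4]^{p-1}$, on the hyperplane through $x$ orthogonal to $\theta(s)$. Hence, for every bounded Borel $u\ge0$,

$$\Pi_{\theta(s)}u(x)\ge c\int_Hu(x_s(t,z))\,dt\,dz.\tag{A-7}$$

Let $\zeta:\mathbb R^p\to[0,1]$ be Lipschitz, equal to one on $[1/4,3/4]\times[-4,4]^{p-1}$ and zero outside $[0,1]\times[-5,5]^{p-1}$. For an integer $M_1\ge5$, to be fixed shortly, define $M_{k+1}:=M_k2^{M_k^2}$ and

$$\phi_k(t,y,z):=\zeta(t,y,z)\max_{0\le j<M_k}v_{M_k^2}(t,\,M_ky-jt),$$

with $\phi_k=0$ where $\zeta=0$. By Lemma A.5, $\phi_k$ has Lipschitz constant at most $CM_{k+1}$, and $\{\phi_k>0\}$ has volume at most $C/M_k$.

Call the sets $[j/M_k,(j+1)/M_k]\subset[0,1]$ the $k$-intervals. The map $(t,y)\mapsto(t,M_ky-jt)$ turns a line of slope $s$ into one of slope $M_ks-j$. Lemma A.5(ii) therefore yields the following property.

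(P) *For every $x\in Q$, each $k$-interval contains a $(k+1)$-interval such that $\phi_k(x_s(\cdot))\equiv1$ on $H$ for all $s$ in the latter.*

Call $x\in Q$ *clear* if, for at least half of $H$ in measure, all the functions $\phi_k$ vanish at $x_0(t,z)=(t,y_0,z)$. By Fubini's theorem and Markov's inequality, the points of $Q$ that are not clear have volume at most $C\sum_k1/M_k\le C/M_1$. Fix $M_1$ so large that $q:=P(X\text{ is clear})\ge P(X\in Q)/2\ge c$.

Since $M_{k+1}\le2^{2^{M_k}}$, there is a constant integer $k_*$ such that each $\phi_k$ has Lipschitz constant at most $L_k:=\mathrm{tw}(2k+k_*)$ in the original coordinates. Define

$$w_k:=\omega(1/L_k)=\omega_{2k+k_*},\qquad\phi:=\sup_{k\ge1}w_k\phi_k.$$

The two monotonicity properties of a modulus give $w_k\min\{1,L_k\delta\}\le\omega(\delta)$. Thus each $w_k\phi_k$ belongs to $\mathcal C_\omega$, and so does $\phi$.

*Step 2: The direction.* We may assume that $n$ exceeds a large constant, since otherwise the claim is vacuous with $\widehat\theta_n=\theta_0$. Let $k_n\ge2$ be the least index with $M_{k_n}\ge n^2$. As $M_k\ge\mathrm{tw}(k)$, we have $k_n\le C\log^*n$. Split the weight into a coarse and a fine part,

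$$\phi^{c}:=\max_{k<k_n}w_k\phi_k,\qquad\phi^{f}:=\phi-\phi^{c}\ge0.$$

The coarse part has Lipschitz constant at most $CM_{k_n}$. The fine part satisfies

$$E\phi^f(X)\le C\sum_{k\ge k_n}1/M_k\le Cn^{-2}.$$

We use only slopes $s\in[0,1/M_{k_n+1}]$, for which $M_{k_n}s\le2^{-n^4}$. If $x$ is clear, then $\phi^c(x_s(t,z))\le C2^{-n^4}$ on half of $H$. If in addition $\phi_k(x_s(\cdot))\equiv1$ on $H$, then (A-7) gives

$$\Pi_{\theta(s)}\phi^f(x)\ge c\,w_k-C2^{-n^4}.\tag{A-8}$$

Mark observation $i$ if $X_i$ is clear and $Y_i=0$, and let $N:=\lfloor qn/4\rfloor$. By Chebyshev's inequality, at least $N$ observations are marked with probability at least $1-C/n$. If fewer are marked, set $\widehat\theta_n:=\theta_0$.

Otherwise, select the first $N$ marked indices $i_1<\dots<i_N$. Start from the $(k_n+1)$-interval $[0,1/M_{k_n+1}]$. For $j=1,\dots,N$, apply (P) with $x=X_{i_j}$ and $k=k_n+j$, taking the leftmost admissible subinterval each time. Let $\widehat s$ be the left endpoint of the last interval, which is rational, and set $\widehat\theta_n:=\theta(\widehat s)$. Then $|\widehat\theta_n-\theta_0|\le2^{-n}$.

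The sequence $\omega_k$ is non-increasing and bounded by one, and $2N\le n$. Hence

$$\sum_{j=1}^Nw_{k_n+j}\ge\tfrac12(\Omega_{2N}-2k_n-k_*-1)\ge\frac Nn\,\Omega_n-C\log^*n.$$

Because the intervals are nested, (A-8) applies to every selected observation. Therefore

$$\sum_{j=1}^N\Pi_{\widehat\theta_n}\phi^f(X_{i_j})\ge c\,\Omega_n-C\log^*n.\tag{A-9}$$

*Step 3: The remaining terms.* Condition on the marks and on the selected observations. Then $\widehat\theta_n$ is fixed. Each unselected $X_i$ has conditional density at most $Cf_X$, because the probability $q/2$ of being marked lies in $[c,1/2]$. For every fixed $\theta$ we have $E\Pi_\theta\phi^f(X)=E\phi^f(X)\le Cn^{-2}$. So the non-negative sums

$$\sum_{i\text{ unselected}}\Pi_{\widehat\theta_n}\phi^f(X_i)\qquad\text{and}\qquad\sum_{i=1}^n\Pi_{\theta_0}\phi^f(X_i)$$

have expectations at most $C/n$. With probability at least $1-C/n$, both are at most one.

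By (A-1), with probability at least $1-C/n$ we also have $d(X_i)\ge n^{-2}$ for all $i$. Lemma A.1, applied with the modulus $\min\{1,CM_{k_n}\delta\}$, then gives

$$\sum_{i=1}^n|\Pi_{\widehat\theta_n}\phi^c(X_i)-\Pi_{\theta_0}\phi^c(X_i)|\le Cn^{2p+1}2^{-n^4}\le C.$$

These bounds and (A-9) prove the claim for the second quantity in the theorem. For the first, $\Pi_\theta\mu\equiv1/2$, so

$$\sqrt n\{\Delta_n(\widehat\theta_n)-\Delta_n(\theta_0)\}=\sum_{i=1}^n\big(\tfrac12-Y_i\big)\{\Pi_{\widehat\theta_n}\phi(X_i)-\Pi_{\theta_0}\phi(X_i)\}.$$

The coefficients equal $1/2$ at the selected observations and are bounded elsewhere, so the same bounds apply. *Q.E.D.*

**Proof of Corollary 2.1:** Theorem 2.1 shows that (i) implies (ii). Taking $Y=u(X)$, it also shows that (i) implies (iii).

Conversely, consider the example of Theorem 2.2. There $E\psi_\theta=0$, and $E\Pi_\theta\phi(X)$ does not depend on $\theta$. The empirical process of a Donsker class is asymptotically equicontinuous in $L_2(P)$, and both $\psi_\theta$ and $\Pi_\theta\phi$ are $L_2(P)$-continuous in $\theta$. So under (ii) or (iii), one of the two quantities in Theorem 2.2 is $o_P(\sqrt n)$. This forces $\Omega_n=o(\sqrt n)$, which is (i).

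The last assertion follows from Theorems 2.1 and 2.2, because $\Omega_n/n\to\omega(0+)$. *Q.E.D.*

**Proof of Corollary 2.2:** We have $\mathrm{Lip}_L=\mathcal C_\omega$ for $\omega(\delta)=\min\{1,L\delta\}$, and this modulus satisfies $|\Omega_n-\min\{n,\log^*L\}|\le1$. Theorem 2.1 gives the upper bound.

Let $S$ denote the left side. Take a fixed non-constant affine $u\in\mathrm{Lip}_1$, and $\theta$ parallel to its gradient. Then $\Pi_\theta u=u$, so $S\ge cn^{-1/2}$. Theorem 2.2 gives $S\ge c\,\Omega_n/n-Cn^{-1/2}$. A suitable convex combination of these two inequalities is the required lower bound. *Q.E.D.*

## Appendix B Uniform Results for Kernel Residuals

Constants may now also depend on $K$ and $\mathcal X_0$, and $n$ is large. We suppress $\theta$ in functions of the index.

Call a class of functions on $\mathbb R^p$ *polynomial* if it is uniformly bounded and, for every ball $\mathcal B$, its covering numbers in $L_2(\mathcal B,dx)$ are bounded by a polynomial in $1/\varepsilon$. Sums, products and Lipschitz transformations of polynomial classes are polynomial. By Lemma A.2, the class $\{R_\theta\nu:\theta\in\mathbb S\}$ is polynomial for each $\nu\in\{f_X,\mu f_X,\phi f_X\}$. The next lemma shows that kernel smoothing preserves this property.

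**Lemma B.1** *There is a smooth function $\mathcal K$ on $\mathbb R^p$, supported in the unit ball, such that, with $\mathcal K_h:=h^{-p}\mathcal K(\cdot/h)$,*

$$(K_h*g)(x^\top\theta)=\int\mathcal K_h(x-x')\,g(x'^\top\theta)\,dx'$$

*for all $\theta\in\mathbb S$ and all bounded Borel $g$ on $\mathbb R$. If $\mathcal F$ is polynomial, then so is $\{\mathcal K_h*F:F\in\mathcal F,\ 0<h\le1\}$. Moreover $\mathcal K_h*F\to F$ in $L_2(\mathcal B)$ as $h\to0$, uniformly over $F\in\mathcal F$, for every ball $\mathcal B$.*

**Proof of Lemma B.1:** The Fourier transform $\widetilde K$ of $K$ is even and entire, and is a Schwartz function on $\mathbb R$. Let $\mathcal K$ be the Schwartz function with Fourier transform $\widetilde K(|\xi|)$. This transform extends to the entire function $\widetilde K(\sqrt{\zeta^\top\zeta})$ on $\mathbb C^p$, which is bounded by $Ce^{|\mathrm{Im}\,\zeta|}$ because $|\mathrm{Im}\sqrt{\zeta^\top\zeta}|\le|\mathrm{Im}\,\zeta|$. By the Paley-Wiener theorem, $\mathcal K$ is supported in the unit ball. Its marginal in each direction has Fourier transform $\widetilde K$ and so equals $K$. This proves the identity.

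Fix $\mathcal B$, and set each $F\in\mathcal F$ to zero outside the unit neighborhood of $\mathcal B$. This does not change $\mathcal K_h*F$ on $\mathcal B$. Since $\widetilde K$ has bounded variation, Plancherel's theorem gives

$$\sum_j\|\mathcal K_{h_j}*F-\mathcal K_{h_{j-1}}*F\|_2^2\le C\|F\|_2^2$$

for every increasing sequence $(h_j)$. For fixed $F$, an $\varepsilon$-separated subset of $\{\mathcal K_h*F\}_h$ therefore has at most $1+C\varepsilon^{-2}\|F\|_2^2$ members. The convolution operators are uniformly bounded on $L_2$ and converge strongly to the identity. Both remaining claims follow by passing to a finite net of $\mathcal F$. *Q.E.D.*

**Proof of Theorem 3.1:** We shall prove that

$$\sup_{a_n\le h\le b_n}\sup_{\theta\in\mathbb S}|\hat\Delta_n(\theta,h)-B_n(\theta,h)-E\Delta_n(\theta)-\Delta_n^\circ(\theta)|=o_P(1).\tag{B-1}$$

*Step 1: Linearization.* Let $I_\theta:=\{x^\top\theta:x\in\mathcal X_0\}$. By dominated convergence, $R_\theta f_X(x)$ is jointly continuous in $\theta$ and in $x$ interior to $\mathcal X$. Together with (A-1), this gives $c_0>0$ such that both $f_h$ and the density of $X^\top\theta$ are at least $c_0$ on $I_\theta$, for all $\theta$ and all $h\le b_n$.

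Let $V$ be any of $1$, $Y$ and $\phi(X)$. With probability tending to one,

$$|(\mathbb P_n-P)[V\,\mathbb I\{X^\top\theta\in I\}]|\le C\sqrt{h\log n/n}$$

simultaneously for all $\theta$, all $h\in[a_n,b_n]$ and all intervals $I$ of length at most $2h$. Indeed, the index densities are uniformly bounded, so Bernstein's inequality gives this bound for directions and endpoints on grids of mesh $1/n$. Within $\mathcal X$, every slab lies between two grid slabs whose probabilities differ by at most $C/n$, and $V\ge0$.

We work on this event. Write $\|g\|_{I,h}:=\sup_I(|g|+h|g'|)$ and $\varrho:=\sqrt{\log n/(nh)}$. Integration by parts gives, for all $I$ as above and all $g\in C^1(I)$,

$$|(\mathbb P_n-P)[V\,g(X^\top\theta)\,\mathbb I\{X^\top\theta\in I\}]|\le Ch\varrho\,\|g\|_{I,h}.\tag{B-2}$$

Applying (B-2) to $K_h(w-\cdot)$ and to $hK_h'(w-\cdot)$ yields

$$\|\widehat f-f_h\|_{\mathbb R,h}+\|\widehat T-T_h\|_{\mathbb R,h}\le C\varrho.$$

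Also $\|f_h\|_{\mathbb R,h}+\|T_h\|_{\mathbb R,h}\le C$. It follows that $\widehat f\ge c_0/2>\tau_n$ on $I_\theta$, so $\widehat t_{ni}=1$ whenever $\phi(X_i)\ne0$. It also follows that

$$\|\widehat m-m_h\|_{I_\theta,h}\le C\varrho,\qquad\sup_{I_\theta}\Big|\widehat m-m_h-\frac{\widehat T-m_h\widehat f}{f_h}\Big|\le C\varrho^2.$$

Cut $I_\theta$ into at most $C/h$ intervals of length at most $h$, and apply (B-2) on each with $g=\widehat m-m_h$. This is legitimate because (B-2) holds for all $g$ simultaneously. It gives $|(\mathbb P_n-P)[\phi(\widehat m-m_h)]|\le C\varrho^2$. Hence, uniformly in $\theta$ and $h$,

$$n^{-1/2}\hat\Delta_n=\mathbb P_n[(Y-m_h)\phi]-P[\phi(\widehat T-m_h\widehat f)/f_h]+O(\varrho^2).$$

Let $U(w):=R_\theta(\phi f_X)(w\theta)$, which vanishes outside $I_\theta$. Put $\bar f_h:=\max\{f_h,c_0\}$ and $\bar m_h:=T_h/\bar f_h$. The two leading terms above add up to $\mathbb P_n\psi_{\theta,h}$, where

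$$\psi_{\theta,h}(y,x):=(y-\bar m_h)\phi(x)-y\,K_h*(U/\bar f_h)+K_h*(U\bar m_h/\bar f_h)$$

and all functions of the index are evaluated at $x^\top\theta$. The sum of the last two terms has mean zero, because $T_h=m_hf_h$ on $I_\theta$. Thus $\sqrt n\,P\psi_{\theta,h}=E\Delta_n(\theta)+B_n(\theta,h)$. Since $\sqrt n\varrho^2\le\log n/(\sqrt n\,a_n)\to0$, we obtain, uniformly in $\theta$ and $h$,

$$\hat\Delta_n(\theta,h)-B_n(\theta,h)-E\Delta_n(\theta)=\mathbb G_n\psi_{\theta,h}+o_P(1).\tag{B-3}$$

*Step 2: Removing the bandwidth.* As functions of $x$, the quantities $U$, $f_h$ and $T_h$ equal $R_\theta(\phi f_X)$, $\mathcal K_h*R_\theta f_X$ and $\mathcal K_h*R_\theta(\mu f_X)$, respectively. By Lemma B.1, the functions $\bar m_h$, $K_h*(U/\bar f_h)$ and $K_h*(U\bar m_h/\bar f_h)$ then range over polynomial classes. So $\{\psi_{\theta,h}\}$ is uniformly bounded and has polynomial covering numbers in $L_2(P)$.

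The last part of Lemma B.1 lets us remove the outer and then the inner convolutions as $h\to0$, uniformly in $\theta$. In the limit, the truncation at $c_0$ is inactive wherever $\phi\ne0$ or $U\ne0$. The limit of $\psi_{\theta,h}$ is therefore

$$(y-\Pi_\theta\mu)\phi-y\,\Pi_\theta\phi+\Pi_\theta\phi\,\Pi_\theta\mu=\psi_\theta,$$

and $\sup_\theta\sup_{h\le b_n}\|\psi_{\theta,h}-\psi_\theta\|_{L_2(P)}\to0$.

Next we discretize. We have $f_h(x^\top\theta)=EK_h((x-X)^\top\theta)$ and

$$K_h*(U/\bar f_h)(x^\top\theta)=E\big[K_h((x-X)^\top\theta)\,\phi(X)/\bar f_h(X^\top\theta)\big],$$

with similar formulas for $T_h$ and the last term of $\psi_{\theta,h}$. They show that $\psi_{\theta,h}(y,x)$ is Lipschitz in $(\theta,h)\in\mathbb S\times[a_n,b_n]$ with constant at most $Ca_n^{-3}\le Cn^{3/2}$, uniformly over $[0,1]\times\mathcal X$. Replacing $\theta$ by $\pi_n\theta$, and $h$ by the nearest point of a grid of mesh $n^{-3}$, thus changes $\mathbb G_n\psi_{\theta,h}$ by at most $C/n$.

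There are at most $n^C$ resulting pairs $(\theta,h)$. By Lemma A.3, the maximum of $|\mathbb G_n(\psi_{\theta,h}-\psi_\theta)|$ over these pairs is $o_P(1)$. Together with (B-3), this proves (B-1).

*Step 3: Conclusion.* Part (i) follows from (B-1) and (A-5), and part (ii) from (B-1) and (A-6).

In part (iii), $m=m_h=1/2$, so $B_n\equiv0$ and $E\Delta_n\equiv0$. By (B-1) and the asymptotic equicontinuity of $\Delta_n^\circ$, we have $\hat\Delta_n(\widehat\theta_n,h)-\hat\Delta_n(\theta_0,h)=o_P(1)$ uniformly in $h$. By Theorem 2.2, $\Delta_n(\widehat\theta_n)-\Delta_n(\theta_0)\ge c\,\Omega_n/\sqrt n-o_P(1)$. For each $h$, the claimed lower bound on $|\hat\Delta_n-\Delta_n|$ therefore holds at one of the two directions $\widehat\theta_n$ and $\theta_0$. *Q.E.D.*
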